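# Stochastic Graph Partition: A Short Proof for the Generalized Swendsen-Wang Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Segmentation and grouping can be posed as sampling a posterior probability on the partitions of a finite graph. Barbu and Zhu (2003) generalized the Swendsen-Wang method to this setting. Their algorithm turns edges on at random, selects a connected component, and reassigns it, with an acceptance probability that involves only two cuts. In this paper we give a short proof of their main theorem. It rests on one observation: once the cut around a candidate set is turned off, the selection runs as if that set were already a subgraph of its own. The proof never writes down the law of an edge configuration, and it treats splitting, merging and regrouping together. It gives detailed balance for both versions of the algorithm and for every posterior, without the extra split-merge condition used in the original proof. It gives ergodicity when the posterior is positive and all single-vertex moves can be proposed, which the original argument also needs.

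**Keywords:** graph partition, Swendsen-Wang method, Swendsen-Wang cuts, detailed balance, Markov chain Monte Carlo.

## 1 Introduction

Many problems in vision ask which image elements belong together. When the elements are the vertices of an adjacency graph, an answer is a partition of the graph, and a Bayesian model assigns a posterior probability to each answer. A sampler that moves one vertex at a time explores this posterior slowly if neighbors are strongly coupled. For the Ising and Potts models, Swendsen and Wang [13] and Wolff [15] addressed the difficulty by moving whole clusters.

Barbu and Zhu [2] extended cluster moves to general posteriors, data-dependent edge probabilities, and an unknown number of subgraphs. Their method became known as Swendsen-Wang cuts [3, 4, 5]. Its main theorem says that a simple acceptance probability makes the chain reversible and ergodic.

The arguments we know for this theorem fall into two categories. One expands the probability of selecting a cluster as a sum over edge configurations and cancels terms [2]. The other adds the edge configuration to the state as an auxiliary variable [6, 11, 12, 16]. Both write down the probability of a configuration and compare it in two states.

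We present a proof that does neither. Its ideas and consequences are as follows.

1. We compare the current state with the state in which the candidate set stands alone. The two selection probabilities differ by the probability that one cut is off. This follows from independence, with no calculation.

2. We balance the moves of each candidate set separately. It then does not matter how many candidate sets connect two states. The exceptional case of [2] disappears, together with the condition that it imposes on the proposals.

3. The same argument covers the second version of the algorithm, for which [2] omits the proof.

The ingredients have a history. First, separating the boundary of a cluster from its interior is standard in percolation [9] and underlies Wolff's argument [15]. Secondly, balancing one type of move at a time is the principle used by Green [8]; see also Tierney [14] and Geyer's account of state-dependent mixing [7]. The theorem itself belongs to Barbu and Zhu. Our contribution is to recognize the factor that earlier arguments expand and cancel as the selection probability in a third state, so that it need never be expanded.

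Section (2) sets up the partition space, and Section (3) reviews the earlier arguments. Section (4) describes the selection of a candidate set. Section (5) states and proves the theorem. Section (6) gives an example and compares the proofs, and Section (7) closes with a discussion.

## 2 Bayesian formulation of graph partition

### 2.1 Partition of graphs

Let $G_o=\langle V,E_o\rangle$ be a finite graph with $N\ge1$ vertices. A *state* is an unordered partition $A=\{V_1,\dots,V_n\}$ of $V$ into any number of nonempty sets. We call these sets subgraphs, and they need not be connected. We denote by $E(A)$ the set of edges whose two ends lie in the same subgraph of $A$.

The target is an arbitrary probability $p(A)=p(A|\mathbf I)$ on the states, where $\mathbf I$ is the image. The partition moves of [2] leave model fitting aside, so we too regard the posterior as a function of the partition.

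### 2.2 Moves in the partition space

Let $V_0$ be a nonempty subset of a subgraph $V_l$ of $A$. A *move* of $V_0$ takes it out of $V_l$ and then either attaches it to one of the remaining subgraphs or leaves it alone as a new subgraph. Putting it back is allowed. We write
$$A\sim_{V_0}B$$
when $B$ can result. Equivalently, $A$ and $B$ each keep $V_0$ within one subgraph, and they induce the same partition of $V-V_0$.

Thus $\sim_{V_0}$ is an equivalence relation on the states that keep $V_0$ together. We call its classes *families*. Each family contains exactly one state in which $V_0$ stands alone.

Each edge has a fixed probability $q_e\in[0,1]$, usually computed from the image. The *cut* of $V_0$ in state $A$, and its weight, are
$$\mathrm{Cut}(V_0,A)=\{\langle s,t\rangle\in E_o:\ s\in V_0,\ t\in V_l-V_0\},\qquad 
\omega(V_0,A)=\prod_{e\in \mathrm{Cut}(V_0,A)}(1-q_e).\tag{1}$$
An empty cut has weight $1$.

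## 3 Background: Swendsen-Wang and the earlier arguments

This section serves only for comparison and is not used in our proof.

The Swendsen-Wang method turns on each edge of $E(A)$ independently with probability $q_e$, and moves connected components of the resulting edge set $U$. For the Potts model, $q_e=1-e^{-\beta}$. Both earlier arguments start from the law
$$q(U|A)=\mathbf 1\big(U\subseteq E(A)\big)\prod_{e\in U}q_e\prod_{e\in E(A)-U}(1-q_e).\tag{2}$$

**Summing over configurations.** In [2], the probability of selecting $V_0$ is expanded as a sum over configurations, once in state $A$ and once in state $B$. The sums are matched term by term, and their ratio is inserted into the Metropolis-Hastings rule [10] for the total proposal probability.

When $B$ merges two subgraphs $V_1,V_2$ of $A$, moving either one leads from $A$ to $B$. This requires a second calculation and an additional assumption, equation (27) of [2]. If $q(B|V_0,A)$ denotes the probability of proposing $B$ once $V_0$ is selected, the assumption reads
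$$\frac{q(A|V_1,B)}{q(B|V_1,A)}=\frac{q(A|V_2,B)}{q(B|V_2,A)}.\tag{3}$$

**Auxiliary variables.** A shorter route follows Edwards and Sokal [6] and Higdon [11]. Xu, Caron and Doucet [16] use it on partitions, and Mescheder, Nowozin and Geiger [12] interpret a variant of Swendsen-Wang cuts in this way. The shortest version we know for the present theorem has five steps.

1. Pass to pairs $(A,U)$ with the joint law $p(A)q(U|A)$ given by (2).
2. Check that if $V_0$ is a component of $U\subseteq E(A)$ and $A\sim_{V_0}B$, then $U\subseteq E(B)$.
3. Check that $E(A)-U$ and $E(B)-U$ agree outside the two cuts, and cancel the common factors in $q(U|B)/q(U|A)$.
4. Apply the Metropolis-Hastings balance with $U$ and $V_0$ held fixed.
5. Sum out $U$ and $V_0$.

The last two steps are an instance of the general framework in [1].

## 4 Selecting a candidate set with discriminative models

Barbu and Zhu give two procedures for selecting $V_0$ in a state $A$.

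**Selection in SGP-1.** Turn on each edge $e\in E(A)$ independently with probability $q_e$. Let $CP$ be the set of connected components formed on $V$ by the edges that are on. Pick $V_0\in CP$ by a fixed rule $q(V_0|CP)$, for example $1/|CP|$.

**Selection in SGP-2.** Start from $V_0=\{v\}$, with $v$ uniform in $V$. While some untested edge $e\in E(A)$ has exactly one end in $V_0$, test it by turning it on with probability $q_e$. If it is on, add its other end to $V_0$.

SGP-2 tests each edge at most once, so all outcomes may be drawn in advance. The procedure then returns the component containing $v$. Hence SGP-2 is the case $q(V_0|CP)=|V_0|/N$ of SGP-1, and it suffices to treat SGP-1 with an arbitrary rule.

We denote by $q(V_0|A)$ the overall probability of selecting $V_0$ in state $A$. It is zero unless $V_0$ lies within one subgraph of $A$.

## 5 Stochastic graph partition by Markov chain Monte Carlo

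For each $V_0$ and each state $A$ that keeps $V_0$ together, let $q(\cdot|V_0,A)$ be any probability on the family of $A$. In [2] it is written $q(l'|V_0,A,G_o)$, where $l'$ labels the destination of $V_0$.

**Stochastic graph partition: one step from state $A$**

1. Select $V_0$ as in SGP-1 or SGP-2.
2. Propose a state $B\sim_{V_0}A$ with probability $q(B|V_0,A)$.
3. Go to $B$ with probability $\alpha_{V_0}(A\to B)$ given below, and otherwise stay at $A$.

We denote the transition probability by $P(A\to B)$.

**Theorem 1 (Barbu and Zhu [2]).** *Let the acceptance probability be*
$$\alpha_{V_0}(A\to B)=\min\left(1,\ \frac{\omega(V_0,B)}{\omega(V_0,A)}\cdot\frac{q(A|V_0,B)}{q(B|V_0,A)}\cdot\frac{p(B)}{p(A)}\right),\tag{4}$$
*with the value $1$ when a denominator vanishes.*

*(i) The chain satisfies detailed balance: $p(A)P(A\to B)=p(B)P(B\to A)$ for all states $A,B$.*

*(ii) Suppose that $p$ is positive and that all single-vertex moves can be proposed, that is, $q(\{v\}|A)\,q(B|\{v\},A)>0$ whenever $A\sim_{\{v\}}B$. Then the chain is irreducible and aperiodic, and so its law converges to $p$ from every initial state.*

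**Proof.**

(i) Fix $V_0$ and two states $A\sim_{V_0}B$. Let $C$ be the state of their family in which $V_0$ stands alone. Then $E(A)$ is the disjoint union of $E(C)$ and $\mathrm{Cut}(V_0,A)$.

Run the selection in state $A$, sampling the edges of the cut first. If one of them is on, $V_0$ is not a component and cannot be selected. If all are off, which has probability $\omega(V_0,A)$, what remains is exactly the selection in state $C$. Therefore
$$q(V_0|A)=\omega(V_0,A)\,q(V_0|C).\tag{5}$$

By (4), (5) and the identity $a\min(1,b/a)=\min(a,b)$,
$$
\begin{aligned}
&p(A)\,q(V_0|A)\,q(B|V_0,A)\,\alpha_{V_0}(A\to B)\\
&\qquad=q(V_0|C)\,\min\Big(\omega(V_0,A)\,q(B|V_0,A)\,p(A),\ \ \omega(V_0,B)\,q(A|V_0,B)\,p(B)\Big).
\end{aligned}\tag{6}
$$
If a denominator in (4) vanishes, both sides are zero.

The right side of (6) is symmetric in $A$ and $B$, and so is the relation $A\sim_{V_0}B$. For $A\ne B$, summing the left side over all $V_0$ with $A\sim_{V_0}B$ gives $p(A)P(A\to B)$. This quantity is therefore symmetric too.

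(ii) By (5) and the hypothesis, every $\omega(\{v\},A)$ is positive. So every single-vertex move is both proposed and accepted with positive probability. Such moves lead from any state to the partition into singletons, and back along the same route. The move that puts $v$ back gives $P(A\to A)>0$.

**End of Proof.**

The hypothesis of (ii) holds whenever $p$ is positive, all $q_e<1$, and the rules $q(V_0|CP)$ and $q(B|V_0,A)$ give positive probability to each of their options. Indeed, all edges can then be off at once.

The statement in [2] leaves positivity implicit, but its ergodicity argument uses it, and it cannot simply be dropped. If $q_e=1$, the two ends of $e$ never separate once they share a subgraph. If $N=3$ and $p$ is supported on the finest and the coarsest partitions, the chain cannot pass from one to the other.

For $N\ge3$, part (ii) remains true if the proposals with $B=A$ are excluded from the hypothesis. The irreducibility argument does not use them. For aperiodicity, start from the partition into singletons and fix three vertices $u,v,w$. The states with $v$ alone, with $u$, and with $w$ are mutually accessible in one step, which gives cycles of lengths 2 and 3.

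The generalized Gibbs sampler of [2], called SGP-3 there, now follows directly.

**Theorem 2 (Barbu and Zhu [2]).** *Let $p(A)>0$, and let $V_0$ be a set selected in state $A$. Suppose that the proposals on the family of $A$ are*
$$q(B|V_0,A)=\frac{\omega(V_0,B)\,p(B)}{Z},\qquad Z=\sum_{B'\sim_{V_0}A}\omega(V_0,B')\,p(B').\tag{7}$$
*Then the proposed move is accepted with probability one.*

**Proof.** By (5), $\omega(V_0,A)>0$, so $Z>0$. The constant $Z$ depends only on the family, so it is the same in states $A$ and $B$. Substituting (7) into (4) makes the ratio equal to $1$.

**End of Proof.**

## 6 Example and comparison

### 6.1 A split-merge example

We illustrate Theorem 1(i) in a case where condition (3) fails. Let $G_o$ be the path $u-v-w$, with both $q_e=1/2$, with $p$ uniform, and with $q(V_0|CP)=1/|CP|$.

Propose to leave $V_0$ alone with probability $1/2$. Divide the other half equally among the subgraphs adjacent to $V_0$ after its removal. If there are none, leave $V_0$ alone.

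Take $A=\{\{u\},\{v\},\{w\}\}$ and $B=\{\{u,v\},\{w\}\}$. They are connected by exactly two candidate sets, $\{u\}$ and $\{v\}$.

| $V_0$ | direction | selection | proposal | acceptance | product |
|---|---|---|---|---|---|
| $\{u\}$ | $A\to B$ | 1/3 | 1/2 | 1/2 | 1/12 |
| $\{u\}$ | $B\to A$ | 1/6 | 1/2 | 1 | 1/12 |
| $\{v\}$ | $A\to B$ | 1/3 | 1/4 | 1 | 1/12 |
| $\{v\}$ | $B\to A$ | 1/6 | 1/2 | 1 | 1/12 |

The two sides of (3) are $1$ and $2$. Nevertheless each candidate set is balanced, as (6) predicts.

The total proposal probabilities are $1/4$ from $A$ to $B$ and $1/6$ from $B$ to $A$. The Metropolis-Hastings rule for these totals would accept the merge with probability $2/3$, whereas (4) uses $1/2$ or $1$. So the argument of [2], which identifies (4) with that rule, does not apply here.

### 6.2 Comparison of the proofs

The table lists what each argument needs in order to establish detailed balance.

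| | Sums [2] | Auxiliary variables | This paper |
|---|---|---|---|
| Explicit law of an edge configuration | yes | yes | no |
| Matching configurations of $A$ and $B$ | yes | yes | no |
| Cancelling products over edges | yes | yes | no |
| Summing over edge configurations | yes | yes | no |
| Enlarged state space | no | yes | no |
| Separate split-merge case, with (3) | yes | no | no |

Relative to [2], the two lines (5) and (6) replace its equations (12)–(28). The auxiliary-variable route is already short and can also avoid (3), so the gain over it is smaller. Its steps 1–3 and its sum over $U$ are replaced by the single conditioning that gives (5). What is left is the symmetry of a minimum.

## 7 Discussion

Equation (5) explains the form of the acceptance probability. Within a family, the chance of selecting $V_0$ is proportional to the cut weight. Having selected $V_0$, the chain must therefore balance $\omega(V_0,\cdot)\,p(\cdot)$ in place of $p$. Theorem 1 does this by a Metropolis-Hastings step, and Theorem 2 by a Gibbs step. The constant of proportionality $q(V_0|C)$ may depend on the whole graph, but its value is never needed.

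The proof of detailed balance uses two facts: the selection sees a state only through its partition, and a move keeps that partition within its family. It is therefore unchanged if the subgraphs also carry colors or model types from a finite set, and these are proposed together with the move. We make no claim about the rate of mixing.
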